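# Truncation of Tensor Trains in Laplace-Like Energy Norms with Mesh-Independent Error and Rank Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Low-rank solvers for elliptic equations minimize an error in an energy norm, but they reduce ranks by singular value decompositions, whose quasi-optimality holds in the Euclidean norm. We treat truncation directly in the energy norm of a symmetric positive definite Kronecker sum $A$ of $d$ matrices, such as a discrete Laplacian. Given a tensor in the tensor train (TT) format and an integer $r$, our algorithm returns a tensor of TT rank $O(dr^3\log d)$ whose energy error is at most $38\sqrt{d-1}$ times the best error at TT rank $r$. Neither bound depends on the mode sizes or on the condition number $\kappa$ of $A$, and no regularity is assumed. The rank is also $O(r\log(d\kappa))$. The algorithm is deterministic, and in exact arithmetic its cost is polynomial in the size of the input and in $\log\kappa$. The construction also shows that TT approximability in $H^1$ of a product of bounded Lipschitz domains is determined by that of the unfoldings, up to a polynomial change of rank. Some enlargement of the rank is unavoidable unless $\mathrm P=\mathrm{NP}$: at the prescribed rank, quasi-optimal truncation is NP-hard already for the five-point Laplacian in two dimensions.

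**Key words.** tensor train, low-rank truncation, energy norm, Sobolev spaces, Kronecker sum, weighted low-rank approximation, approximate counting, NP-hardness

**AMS subject classifications.** 15A69, 65F55, 41A63, 68Q17

## 1. Introduction.

A partial differential equation in $d$ variables leads, after discretization on a product grid, to a linear system $AU=F$ for a tensor with $n^d$ entries. The tensor train (TT) format [14] replaces these entries by $O(dnr^2)$ parameters, where $r$ is the TT rank. Computing in this format is possible because ranks can be reduced reliably. Successive singular value decompositions (SVDs) truncate a tensor to rank $r$ with a squared error bounded by the sum of the squared best rank-$r$ errors of its $d-1$ unfoldings. The result is therefore within a factor $\sqrt{d-1}$ of a best approximation [9, 14].

This statement concerns the Euclidean norm, whereas the natural error measure for an elliptic problem is the energy norm $\|X\|_E=\langle AX,X\rangle^{1/2}$. The alternating linear scheme (ALS) of Holtz, Rohwedder, and Schneider [11] minimizes exactly this error over one component at a time. Those authors point out that differential equations call for approximation in such norms [11, sections 3.2 and 4.2], and they ask for rigorous strategies to limit the ranks [11, section 6.3]. Their deflation procedure for the energy norm applies when $A$ is a single Kronecker product, in which case the norm is Euclidean after a change of basis in each mode. It does not apply to their model problem, the Laplacian, which is a Kronecker sum

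$$A=\sum_{i=1}^d I\otimes\cdots\otimes I\otimes A_i\otimes I\otimes\cdots\otimes I. \tag{1.1}$$

For (1.1), passing from the Euclidean to the energy norm costs a factor $\sqrt\kappa$, where the condition number $\kappa$ grows without bound under mesh refinement. In the limit, the difficulty is that $H^1$ is an intersection of Hilbert tensor spaces, each with an SVD of its own [10].

Two approaches to this difficulty have been studied in detail. Bachmayr and Dahmen [3] rescale the coefficients so that the energy norm becomes equivalent to the Euclidean one, and they approximate the scaling by exponential sums. They obtain near-optimal ranks for the rescaled coefficients. The rank of the function itself is multiplied by the length of the exponential sum, which grows with the resolution. Ali and Nouy [1, 2] analyze the SVDs of the individual spaces in the intersection. Their $H^1$ bound for Tucker truncation [2, Theorem 2.7] requires second derivatives, contains Sobolev norms of the singular functions, and grows exponentially with $d$.

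For $d=2$, the problem is also an instance of weighted low-rank approximation, which is NP-hard for general weights [7]. For structured weights there are algorithms whose cost is exponential in the rank [16], and faster ones whose output is a reweighted low-rank matrix [17]. We know of no polynomial algorithm in the literature whose error constant and output rank are both independent of the discretization.

We give such an algorithm for every order $d$. Let (1.1) be symmetric positive definite, let $X$ be given in TT format, and let $\delta_i(r)$ be the energy distance of $X$ from the tensors whose $i$th unfolding has rank at most $r$. Theorem 5.1 provides a tensor $Z$ with

$$\|X-Z\|_E\le 38\Big(\sum_{i=1}^{d-1}\delta_i(r)^2\Big)^{1/2},\qquad 
\operatorname{rank}_{\rm TT}Z\le 4r\min\big\{18\,dr^2\log_2(4d),\ 5+\log_2(d^3\kappa)\big\}. \tag{1.2}$$

The error estimate has the same form as in the Euclidean case. The first rank bound is the main point, since it does not involve $A$ at all. The second is the smaller one for discretizations of ordinary size. Theorem 6.2 shows that the rank cannot be kept at $r$ unless $\mathrm P=\mathrm{NP}$, even if the error constant may grow like a small power of the grid size.

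The proof rests on the fact that a matrix of rank $r$ singles out only $r$ frequencies, however wide the spectrum of $A$ may be. These are the Ritz values on its column space. A shortest path computation finds substitutes for these frequencies, and with them good subspaces for each unfolding. The energy projector onto such a subspace depends on the frequency of the remaining variables, but it is almost constant away from the Ritz values. We track that frequency with a variant of Morris's approximate counter [12] which has states only near the relevant values.

Several other ingredients are borrowed. The frequency splitting is the standard one of real interpolation [5], and the use of exponentials to obtain separable functions of $A$ follows [8]. Counter states label blocks of the TT components, as quantum numbers do in block-sparse representations [4]. A related link between rank overhead and the communication complexity of a weight appears for masked matrices in [13].

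Section 2 fixes the notation and states the truncation problem. Section 3 constructs subspaces for a single unfolding, and section 4 joins such subspaces into one TT tensor. Section 5 contains the algorithm, the main theorem, its complexity, and two consequences. Section 6 gives the negative results.

## 2. Tensors, energy norms, and the truncation problem.

We introduce the objects of the paper in section 2.1 and record in section 2.2 how the energy norm acts on an unfolding.

**2.1. Notation and problem to be treated.** A tensor of order $d\ge2$ is a real function $X(x)$ of $x=(x_1,\dots,x_d)$, where $1\le x_i\le n_i\le n$. For $1\le i<d$, its $i$th unfolding is the matrix with row index $x_{\le i}=(x_1,\dots,x_i)$ and column index $x_{>i}$. Its rows are written $X(x_{\le i},\cdot)$. The TT rank of $X$ is the largest rank of these unfoldings. It is at most $R$ if and only if

$$X(x)=X_1(x_1)X_2(x_2)\cdots X_d(x_d)$$

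with matrix-valued component functions of size at most $R\times R$.

Throughout, $A$ is a positive definite operator of the form (1.1) with symmetric $A_i$. Its extreme eigenvalues are $\lambda_{\min}$ and $\lambda_{\max}$, and $\kappa=\lambda_{\max}/\lambda_{\min}$. By moving multiples of the identity between the $A_i$, we may assume that each has smallest eigenvalue $\lambda_{\min}/d$. Orthogonal changes of basis in the modes preserve all ranks, so we may also assume $A_i=\operatorname{diag}(\lambda_i(x_i))$. Then

$$\|X\|_E^2=\sum_x\lambda(x)X(x)^2,\qquad \lambda(x)=\lambda_1(x_1)+\dots+\lambda_d(x_d).$$

We fix $X\ne0$ and an integer $r\ge1$. Let $\delta_{\rm TT}(r)$ be the energy distance of $X$ from the tensors of TT rank at most $r$, and let $\delta_i(r)$ be as in the introduction. Clearly $\delta_i(r)\le\delta_{\rm TT}(r)$. The truncation problem is to find a tensor of small TT rank whose error is comparable with $\delta_{\rm TT}(r)$.

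**2.2. The energy norm of an unfolding.** At the $i$th unfolding we have $A=L_i\otimes I+I\otimes B_i$. Here $L_i$ is diagonal with entries

$$\mu_i(x_{\le i})=\lambda_1(x_1)+\dots+\lambda_i(x_i),$$

and $B_i$ is the Kronecker sum of $A_{i+1},\dots,A_d$. Both have their spectrum in $[\lambda_{\min}/d,\lambda_{\max}]$. We also put $B_0=A$ and $B_d=0$. Dropping the index $i$, we have for a matrix $Y$

$$\|Y\|_E^2=\|Y\|_{10}^2+\|Y\|_{01}^2,\qquad \|Y\|_{10}=\|L^{1/2}Y\|_F,\quad \|Y\|_{01}=\|YB^{1/2}\|_F. \tag{2.1}$$

In each of the two one-sided norms, an SVD gives a best rank-$r$ approximation of $X$. Its columns and rows lie in the column space and the row space of $X$.

For a vector $z$ and $c\ge0$, we write $\|z\|_{c+B}^2=c\|z\|^2+\langle Bz,z\rangle$. The *Ritz pairs* $(\alpha_l,u_l)$ of $L$ on a subspace consist of an orthonormal basis $u_l$ of that subspace and numbers $\alpha_l$ such that the matrix $(\langle Lu_l,u_k\rangle)$ equals $\operatorname{diag}(\alpha_l)$. For arbitrary vectors $z_l$,

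$$\Big\|\sum_lu_lz_l^T\Big\|_E^2=\sum_l\|z_l\|^2_{\alpha_l+B}. \tag{2.2}$$

If columns and rows are confined to given subspaces, the energy norm keeps the form (2.1), with $L$ and $B$ replaced by their compressions to these subspaces. The compressions obey the same spectral bounds, as do the micro-systems of ALS [11, Theorem 4.1].

## 3. Subspaces for a single unfolding.

In this section we fix $i$, regard $X$ as a matrix, and write $\delta=\delta_i(r)$. Section 3.1 shows how two one-sided approximations can be combined. Section 3.2 reduces the problem to matrices of polynomial size, and section 3.3 constructs the subspaces used later.

**3.1. Splitting at the Ritz values.** Call $f:(0,\infty)\to\mathbb R$ a *filter* if

$$\big((1+y)f(y)-1\big)^2\le y\qquad\text{for all }y>0. \tag{3.1}$$

The indicator function of $(0,1]$ is a filter. So is $e^{-\theta y}$ for $\frac12\le\theta\le1$, because

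$$\max\{0,1-y^2\}\le(1+y)e^{-\theta y}\le\min\{2,1+y\}.$$

LEMMA 3.1. *Consider the norm* (2.1) *with any symmetric positive definite $L$ and $B$. Let $Y$ be a best rank-$r$ approximation of $X$ in this norm, with error $\delta$, and let $(\alpha_l,u_l)$ be the Ritz pairs of $L$ on the column space of $Y$. For arbitrary matrices $Y_1,Y_2$ and filters $f_l$, put*

$$\tau^2=\|X-Y_1\|_{10}^2+\|X-Y_2\|_{01}^2,\qquad p_l=\alpha_l^{-1}Y_1^TLu_l,\qquad q_l=Y_2^Tu_l,$$

$$\tilde z_l=f_l(B/\alpha_l)\,p_l+\big(I-f_l(B/\alpha_l)\big)q_l,\qquad \tilde Y=\sum_lu_l\tilde z_l^T.$$

*Then $\|X-\tilde Y\|_E^2\le\delta^2+2(\delta+\tau)^2$.*

*Proof.* Write $Y=\sum_lu_lz_l^T$, so that $z_l=Y^Tu_l=\alpha_l^{-1}Y^TLu_l$. Both families $u_l$ and $\alpha_l^{-1/2}L^{1/2}u_l$ are orthonormal. Bessel's inequality therefore gives

$$\sum_l\alpha_l\|z_l-p_l\|^2\le\|Y-Y_1\|_{10}^2,\qquad \sum_l\|z_l-q_l\|_B^2\le\|Y-Y_2\|_{01}^2. \tag{3.2}$$

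Let $\alpha,b>0$ and $y=b/\alpha$, and let $f=f(y)$ be the value of a filter. For real $e_1,e_2$, the Cauchy–Schwarz inequality yields

$$(\alpha+b)\big(fe_1+(1-f)e_2\big)^2\le(1+y)\Big(f^2+\frac{(1-f)^2}{y}\Big)(\alpha e_1^2+be_2^2).$$

The factor in front of $\alpha e_1^2+be_2^2$ equals $1+((1+y)f-1)^2/y$, which is at most $2$. Apply this in an eigenbasis of $B$, taking for $e_1,e_2$ the coordinates of $z_l-p_l$ and $z_l-q_l$. By (2.2), (3.2), and the triangle inequality,

$$\|Y-\tilde Y\|_E^2\le2\big(\|Y-Y_1\|_{10}^2+\|Y-Y_2\|_{01}^2\big)\le2(\delta+\tau)^2.$$

The matrices with columns in the span of the $u_l$ form a linear space of matrices of rank at most $r$. This space contains $Y$ and $\tilde Y$. Since $Y$ is optimal, $X-Y$ is orthogonal to it in the energy inner product, and the claim follows. ∎

**3.2. Reduction to small matrices.** An unfolding has exponentially many entries, so we restrict it to suitable subspaces. Let

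$$\mathcal T=\{0\}\cup\{2^j/\lambda_{\max}:\ j\in\mathbb Z,\ 0\le j\le\log_2(d\kappa)\}.$$

For every $\alpha\in[\lambda_{\min}/d,\lambda_{\max}]$ there is a $t\in\mathcal T$ with $\frac12\le t\alpha\le1$. Define

$$\mathcal L=\sum_{t\in\mathcal T}e^{-tL}\operatorname{col}(X),\qquad \mathcal R=\sum_{t\in\mathcal T}e^{-tB}\operatorname{row}(X). \tag{3.3}$$

LEMMA 3.2. *There is a matrix of rank at most $r$, with columns in $\mathcal L$ and rows in $\mathcal R$, whose energy distance from $X$ is at most $3\delta$.*

*Proof.* Use Lemma 3.1 with $Y_1=Y_2=X$ and with filters such that $f_l(B/\alpha_l)=e^{-t_lB}$ for some $t_l\in\mathcal T$. Then $\tau=0$ and $p_l,q_l\in\operatorname{row}(X)$. Hence $\tilde Y$ has rows in $\mathcal R$ and squared error at most $3\delta^2$.

Now confine all rows to $\mathcal R$ and apply the same argument to the transposed problem. This puts the columns into $\mathcal L$ and multiplies the squared error by at most $3$ once more. ∎

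**3.3. Profiles.** The row $X(x_{\le i},\cdot)$ enters the energy norm through $\|\cdot\|_{c+B}$ with $c=\mu_i(x_{\le i})$. In section 4, this value will be replaced by a random number whose mean is at most $\mu_i(x_{\le i})$. We therefore need bounds that hold for all $c$ and are affine in $c$.

A *profile* for the $i$th unfolding assigns to each $c>0$ a subspace $V(c)$ of row vectors. The assignment is constant on each interval of a finite partition of $(0,\infty)$. The profile has *dimension at most $k$* if $\dim V(c)\le k$ for all $c$. It has *error at most $\rho$* if there are nonnegative functions $g,h$ of $x_{\le i}$ such that

$$\operatorname{dist}^2_{c+B}\big(X(x_{\le i},\cdot),V(c)\big)\le c\,g(x_{\le i})+h(x_{\le i})\quad\text{for all }c>0,\qquad \sum_{x_{\le i}}(\mu_ig+h)\le\rho^2. \tag{3.4}$$

Its *critical values* are the breakpoints of the partition and the Ritz values of $B$ on all the spaces $V(c)$.

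We construct a profile in three steps. Let $\hat B$ be the compression of $B$ to $\mathcal R$. For an interval $J=(a,b]$, let $Q_{<J}$, $Q_J$, and $Q_{>J}$ be the spectral projectors of $\hat B$ for $(0,a]$, $J$, and $(b,\infty)$.

(a) *SVD step.* Compute best rank-$r$ approximations $Y_1$ and $Y_2$ of $X$ in $\|\cdot\|_{10}$ and $\|\cdot\|_{01}$. Let $W_1,W_2$ be their row spaces, and let $W=W_1+W_2$.

(b) *Partition step.* For an interval $J$, define

$$\operatorname{cost}(J)=\min\big\{\|XQ_J-M\|_E^2:\ M\text{ has columns in }\mathcal L\text{ and rows in }Q_JW\big\}. \tag{3.5}$$

Among the partitions of $(0,\infty)$ with at most $r$ breakpoints, all of them eigenvalues of $\hat B$, choose one of least total cost.

(c) *Subspace step.* For $c$ in an interval $J$ of this partition, put

$$V(c)=Q_{<J}W_1+Q_JW+Q_{>J}W_2.$$

LEMMA 3.3. *This profile has dimension at most $4r$ and error at most $\sqrt{43}\,\delta$. It has at most $9r^2$ critical values, all of them in $[\lambda_{\min}/d,\lambda_{\max}]$.*

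*Proof.* The dimension bound and the location of the critical values are immediate. Their number is at most $r+4r(r+1)\le9r^2$.

Since $Y_1$ and $Y_2$ are optimal in their respective norms, the quantity $\tau$ of Lemma 3.1 satisfies $\tau\le\delta$. Apply that lemma to the problem compressed to $\mathcal L$ and $\mathcal R$, using the indicator filter. By Lemma 3.2, the best error of the compressed problem is at most $3\delta$. Thus

$$\|X-\tilde Y\|_E^2\le9\delta^2+2(3\delta+\delta)^2=41\delta^2.$$

Move each $\alpha_l$ down to the nearest eigenvalue of $\hat B$, and discard it if there is none. These numbers define an admissible partition. On each of its intervals, $Q_J\tilde z_l$ equals $Q_Jp_l$ or $Q_Jq_l$, so $\tilde YQ_J$ is admissible in (3.5). Different intervals are orthogonal in the energy inner product. The total cost of this partition is therefore at most $41\delta^2$, and the same holds for the partition chosen in (b).

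Let $Y_0$ be the sum of the minimizers in (3.5) for the chosen partition, so that $\|X-Y_0\|_E^2\le41\delta^2$. Fix a row index and let $y,y_0,y_1,y_2$ be the corresponding rows of $X,Y_0,Y_1,Y_2$. For $c\in J$, the v֦ector $v=Q_{<J}y_1+Q_Jy_0+Q_{>J}y_2$ lies in $V(c)$. An eigenvalue $\beta$ of $\hat B$ below $J$ satisfies $c+\beta\le2c$, and one above $J$ satisfies $c+\beta\le2\beta$. Hence

$$\|y-v\|_{c+B}^2\le2c\|y-y_1\|^2+\|y-y_0\|^2_{c+B}+2\|y-y_2\|_B^2.$$

The right-hand side has the form $cg+h$, where $g$ and $h$ do not depend on $J$. Setting $c=\mu_i$ and summing over the rows gives $2\tau^2+\|X-Y_0\|_E^2\le43\delta^2$. ∎

*Remark.* For an explicitly given matrix, the compression can be omitted. The same proof then shows that $Y_0$ has rank at most $2r(r+1)$ and error at most $3\delta$.

## 4. Joining the subspaces in one sweep.

Suppose that a profile $V_i(\cdot)$ is given for each unfolding. Let $\mathcal S$ be the set of all their critical values, which we assume to be nonempty. We would like to project successively onto the spaces $V_i(\mu_i)$. The orthogonal projectors, however, depend on $\mu_i$, which takes exponentially many values. Section 4.1 shows that most of this dependence can be ignored. Section 4.2 tracks the rest with few states, and section 4.3 carries out the sweep.

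**4.1. Projectors away from the Ritz values.** Let $(\beta_k,v_k)$ be the Ritz pairs of a positive definite $B$ on a subspace $V$. The projector onto $V$ that is orthogonal for $\|\cdot\|_{\gamma+B}$ is

$$P_\gamma z=\sum_k\Big(\langle v_k,z\rangle+\frac{\langle(B-\beta_k)v_k,z\rangle}{\beta_k+\gamma}\Big)v_k. \tag{4.1}$$

We include $\gamma=\infty$, which gives the Euclidean projector.

LEMMA 4.1. *Let $0\le a\le b\le\infty$ with $b>0$, $a<\infty$, and $(a,b)\ne(0,\infty)$, and let $\eta>0$. Suppose that each $\beta_k$ satisfies $\beta_k\le\eta a$ or $\beta_k\ge b/\eta$. Put $\gamma=\sqrt{ab}$. Then for every finite positive $c\in[a,b]$ and every $z$,*

$$\|(P_\gamma-P_c)z\|_{c+B}^2\le\eta\,\|z\|_{c+B}^2.$$

*Proof.* Put $p_k=\beta_k^{-1/2}\langle Bv_k,z\rangle$ and $q_k=\langle v_k,z\rangle$. Bessel's inequality gives $\sum_k(p_k^2+cq_k^2)\le\|z\|_{c+B}^2$. Moreover,

$$\langle(B-\beta_k)v_k,z\rangle^2=\big(\sqrt{\beta_k}\,p_k-\beta_kq_k\big)^2\le\frac{\beta_k(\beta_k+c)}{c}\,(p_k^2+cq_k^2).$$

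Inserting this into (4.1), we obtain

$$\|(P_\gamma-P_c)z\|_{c+B}^2\le\max_k\frac{\beta_k(c-\gamma)^2}{c\,(\beta_k+\gamma)^2}\ \|z\|_{c+B}^2. \tag{4.2}$$

Suppose first that $0<a\le b<\infty$. The function $(c-\gamma)^2/c$ is convex in $c$, and at both endpoints it equals $(\sqrt b-\sqrt a)^2\le b$. The quotient in (4.2) is thus at most $\min\{b/\beta_k,\ \beta_k/a\}\le\eta$. For $a=0$ the quotient is $c/\beta_k\le\eta$. For $b=\infty$ its limiting value is $\beta_k/c\le\eta$. ∎

**4.2. A counter with gaps.** Call a grid point $2^j$, $j\in\mathbb Z$, *active* if it lies in $[\sigma/(2d),2d\sigma]$ for some $\sigma\in\mathcal S$. A *gap* is a maximal run of consecutive grid points that are not active. The counter has two kinds of *states* $w$, each with a *range* $K(w)$.

- An active point $w$ is a state, with $K(w)=\{w\}$.
- A gap with infimum $a$ and supremum $b$ gives the single state $w=b$, with $K(w)=[a,b]$. For the lowest gap $a=0$, and for the highest gap $b=\infty$.

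For a gap, every $\sigma\in\mathcal S$ satisfies

$$\sigma\le a/(2d)\qquad\text{or}\qquad\sigma\ge2db. \tag{4.3}$$

Otherwise $[\sigma/(2d),2d\sigma]$ would contain a grid point of the gap.

Each $\sigma$ activates at most $1+2\log_2(2d)$ points, and there are at most $|\mathcal S|+1$ gaps. All finite states are grid points in $[\min\mathcal S/(4d),\,2d\max\mathcal S]$. The number $N$ of states therefore satisfies

$$N\le\min\Big\{2|\mathcal S|\log_2(4d)+1,\ \ 5+\log_2\Big(d^2\,\frac{\max\mathcal S}{\min\mathcal S}\Big)\Big\}. \tag{4.4}$$

For a fixed index $x$, we now define random states $w_0,\dots,w_d$ and real weights $c_i\in K(w_i)$. The weights are used only in the analysis. We start in the state $w_0$ of the lowest gap, with $c_0=0$.

In step $i$, abbreviate $w=w_{i-1}$, $c=c_{i-1}$, and $\ell=\lambda_i(x_i)/3$. If $w<\infty$, write $w+\ell=g(1+p)$ with a grid point $g\ge w$ and $0\le p<1$. Independently of the past, draw $\xi=2g$ with probability $p$, and $\xi=g$ otherwise. If $w=\infty$, put $\xi=\infty$. Then set

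$$w_i=\text{the smallest state}\ge\xi,\qquad c_i=\begin{cases}\xi&\text{if }\xi>w,\\ \min\{c+\ell,\,w\}&\text{if }\xi=w.\end{cases} \tag{4.5}$$

By induction, $c_i\in K(w_i)$, and $0<c_i<\infty$ for $i\ge1$. The law of the process up to step $i$ depends only on $x_{\le i}$. The states form a Markov chain by themselves, and we denote its transition probabilities by $\pi_i(w,w';x_i)$.

LEMMA 4.2. *For every $x$ and every $1\le i\le d$,*

$$\mathbb E[c_i\mid\text{steps }1,\dots,i-1]\le c_{i-1}+\lambda_i(x_i),\qquad \mathbb E[1/c_d]\le6/\lambda(x).$$

*Proof.* We condition on the first $i-1$ steps and use the abbreviations above. If $w=\infty$, then $c_i=c+\ell$. If $w\le\ell$, then $c_i=\xi$, whose mean is $w+\ell\le2\ell$. If $\ell<w<\infty$, then $c_i=2w$ with probability $\ell/w$, and $c_i\le c+\ell$ otherwise. In all cases the mean is at most $c+3\ell$, which proves the first claim.

For the second claim we show that

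$$\mathbb E\,\frac1{c_i+T}\le\frac1{c+\ell/2+T}\qquad\text{for all }T\ge0. \tag{4.6}$$

If $c+\ell\le w$, then $c_i\ge c+\ell$ and (4.6) is clear. Otherwise $c_i=\xi$ in both cases of (4.5). With $G=g+T\ge g$,

$$\mathbb E\,\frac1{\xi+T}=\frac1G\Big(1-\frac{pg}{G+g}\Big)\le\frac1{G+pgG/(G+g)}\le\frac1{G+pg/2}.$$

Since $g+pg/2=(g+w+\ell)/2\ge c+\ell/2$, this gives (4.6). Applying (4.6) for $i=d,d-1,\dots,1$ with $T=\sum_{j>i}\lambda_j(x_j)/6$ completes the proof. ∎

**4.3. The sweep.** By (4.3), the range of a gap contains no breakpoint of any profile. Thus $V_i(c)$ is the same space for all finite positive $c\in K(w)$, and we call it $V_{i,w}$. Let $P_{i,w}$ be the projector (4.1) onto $V_{i,w}$ with $B=B_i$. We take $\gamma=w$ for an active state and $\gamma=\sqrt{ab}$ for a gap.

For fixed $x$, define random tensors $z_i$ in the variables $x_{>i}$ by

$$z_0=X,\qquad z_i=P_{i,w_i}\big[z_{i-1}(x_i,\cdot)\big]\quad(1\le i<d),\qquad z_d=z_{d-1}(x_d).$$

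The result of the sweep is $Z(x)=\mathbb E\,z_d$.

This expectation is itself a TT product, so no sampling is needed. Choose a basis of each $V_{i,w}$, and put $V_{0,w_0}=\operatorname{span}\{X\}$, $V_{d,w}=\mathbb R$, and $P_{d,w}=1$. Let $T_i(w,w';x_i)$ be the matrix, acting on coordinate rows, of the map

$$V_{i-1,w}\to V_{i,w'},\qquad v\mapsto P_{i,w'}\big[v(x_i,\cdot)\big].$$

Then $Z(x)=Z_1(x_1)\cdots Z_d(x_d)$ with the block matrices

$$Z_i(x_i)=\big[\pi_i(w,w';x_i)\,T_i(w,w';x_i)\big]_{w,w'}. \tag{4.7}$$

Here the bases at the two ends are $X$ and $1$. The first component has only the block row $w_0$, and in the last component the block columns are added up.

THEOREM 4.3. *If the $i$th profile has dimension at most $k$ and error at most $\rho_i$ for $i=1,\dots,d-1$, then $Z$ has TT rank at most $kN$ and*

$$\|X-Z\|_E^2\le12\,\mathrm e\sum_{i=1}^{d-1}\rho_i^2,\qquad \mathrm e=2.718\ldots$$

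*Remark.* The spaces of different unfoldings are not required to be nested or related in any other way.

*Proof.* The rank bound follows from (4.7). For the error, put

$$e_i=X(x_{\le i},\cdot)-z_i,\qquad \tilde e_i=e_{i-1}(x_i,\cdot),\qquad \varepsilon_i=\sum_{x_{\le i}}\mathbb E\,\|e_i\|^2_{c_i+B_i}.$$

Then $\varepsilon_0=0$. The tensor $e_{i-1}$ is determined by the first $i-1$ steps, so the first inequality of Lemma 4.2 gives

$$\sum_{x_{\le i}}\mathbb E\,\|\tilde e_i\|_{c_i+B_i}^2\le\sum_{x_{\le i}}\mathbb E\,\|e_{i-1}(x_i,\cdot)\|^2_{c_{i-1}+\lambda_i(x_i)+B_i}=\varepsilon_{i-1}. \tag{4.8}$$

Now let $i<d$, and fix $x_{\le i}$ and an outcome of the first $i$ steps. Norms and orthogonality in the next two displays refer to $\|\cdot\|_{c_i+B_i}$. Let $y=X(x_{\le i},\cdot)$, let $\Pi$ be the orthogonal projector onto $V_i(c_i)$, and put $D=P_{i,w_i}-\Pi$.

The operator $D$ vanishes on $V_i(c_i)$ and maps into this space. For an active state, $D=0$. For a gap, (4.3) and Lemma 4.1 give $\|D\|^2\le\eta:=1/(2d)$. Since $z_i=P_{i,w_i}(y-\tilde e_i)$,

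$$e_i=(I-\Pi)y+\big[\Pi\tilde e_i+D(I-\Pi)\tilde e_i-D(I-\Pi)y\big].$$

The bracket is orthogonal to the first term. With $\zeta=\|(I-\Pi)y\|$, the Cauchy–Schwarz inequality yields

$$\|e_i\|^2\le\zeta^2+\big(\|\Pi\tilde e_i\|+\sqrt\eta\,\|(I-\Pi)\tilde e_i\|+\sqrt\eta\,\zeta\big)^2\le(1+2\eta)\big(\|\tilde e_i\|^2+2\zeta^2\big).$$

Lemma 4.2 implies $\mathbb Ec_i\le\mu_i$. By (3.4), therefore, $\sum_{x_{\le i}}\mathbb E\zeta^2\le\rho_i^2$. Together with (4.8), this gives

$$\varepsilon_i\le(1+1/d)(\varepsilon_{i-1}+2\rho_i^2)\quad(i<d),\qquad\varepsilon_d\le\varepsilon_{d-1}.$$

Hence $\varepsilon_d\le2\mathrm e\sum_i\rho_i^2$.

Finally, the second inequality of Lemma 4.2 shows that for each $x$,

$$\lambda(x)\big(X(x)-Z(x)\big)^2=\lambda(x)(\mathbb Ee_d)^2\le\lambda(x)\,\mathbb E[1/c_d]\,\mathbb E[c_de_d^2]\le6\,\mathbb E[c_de_d^2].$$

Summation over $x$ gives $\|X-Z\|_E^2\le6\varepsilon_d$. ∎

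## 5. The truncation algorithm, its complexity, and consequences.

Section 5.1 combines the two constructions into the main theorem. Section 5.2 explains how the quantities involved are assembled from the components of $X$. Section 5.3 applies the results to elliptic systems and to $H^1$.

**5.1. The algorithm.** Let $s$ be the rank of the given TT representation of $X$. If $r\ge s$, we return $X$ itself.

---

ALGORITHM 1. Truncation in the energy norm.

**Require:** Matrices $A_1,\dots,A_d$, component functions of $X$, rank $r<s$.

Normalize and diagonalize the $A_i$ as in section 2.1.

Compute orthonormal bases of the spaces $\mathcal L_i,\mathcal R_i$ of (3.3) for all $i$.

**for** $i=1,\dots,d-1$ **do**

&emsp;Carry out steps (a)–(c) of section 3.3 and compute the critical values.

**end for**

Determine the states of the counter from the set $\mathcal S$ of all critical values.

Assemble the components (4.7) and undo the changes of basis.

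**return** component functions $(Z_1,\dots,Z_d)$

---

We count operations in exact real arithmetic. Scalar exponentials and rounding down to a power of two have unit cost. QR, singular value, and symmetric eigenvalue decompositions have their usual cubic cost.

THEOREM 5.1. *Let $A$ be a symmetric positive definite Kronecker sum* (1.1)*, let $X$ be given in TT format with rank $s$, and let $r\ge1$. Algorithm* 1 *returns a tensor $Z$ with*

$$\|X-Z\|_E\le38\Big(\sum_{i=1}^{d-1}\delta_i(r)^2\Big)^{1/2}\le38\sqrt{d-1}\ \delta_{\rm TT}(r)$$

*and with TT rank at most*

$$R(r)=4r\min\big\{18\,dr^2\log_2(4d),\ 5+\log_2(d^3\kappa)\big\}.$$

*With $m=s(2+\log_2(d\kappa))$, it takes $O\big(d(n^3+n^2m^2+nm^3+rm^4)\big)$ operations.*

*Proof.* By Lemma 3.3, Theorem 4.3 applies with $k=4r$ and $\rho_i^2=43\,\delta_i(r)^2$. The error bound follows from $12\cdot43\,\mathrm e<38^2$. Furthermore, $|\mathcal S|\le9(d-1)r^2$ and $\max\mathcal S/\min\mathcal S\le d\kappa$, so (4.4) gives the rank bound. The operations are counted in section 5.2. ∎

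**5.2. Assembly and complexity.** We may assume that the representation of $X$ is minimal, so that its left and right parts span the column and row spaces of the unfoldings. The operators $e^{-tL_i}$ and $e^{-tB_i}$ are Kronecker products of the matrices $e^{-tA_j}$. Consequently, $\mathcal L_i$ and $\mathcal R_i$ are spanned by the left and right parts of a TT representation with the block diagonal components

$$\operatorname{diag}_{t\in\mathcal T}\big(e^{-t\lambda_j(x_j)}X_j(x_j)\big),$$

where the blocks are concatenated for $j=1$ and $j=d$. This representation has rank at most $m$.

One orthogonalization pass in each direction gives nested orthonormal bases of all these spaces, together with the coordinates of $X$ at every unfolding. The compressions of $L_i$ and $B_i$ follow from the recursions used to assemble the ALS micro-systems [11, section 5.1]. Since the $A_j$ are diagonal, these steps cost $O(dnm^3)$.

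At a single unfolding, all further matrices have size at most $m\times m$. The SVDs and the diagonalization of both compressions cost $O(m^3)$. There are $O(m^2)$ intervals $J$. In the eigenbasis of the left compression, (3.5) separates into rows, and (4.1) solves it in $O(rm^2)$ operations. The best partition is a shortest path with at most $r+1$ edges through the ordered eigenvalues of $\hat B$. Dynamic programming finds it in $O(rm^2)$ operations. Including the Ritz pairs of step (c), the work per unfolding is $O(rm^4)$.

Every slice $v(x_i,\cdot)$ of a vector $v\in\mathcal R_{i-1}$ lies in $\mathcal R_i$. A block of (4.7) therefore costs $O(rm^2)$. Each block row has at most two nonzero blocks, and $rN=O(m)$, so all components are assembled in $O(dnm^3)$ operations. Diagonalizing the $A_i$ and changing the bases adds $O(d(n^3+n^2m^2))$. This proves the count in Theorem 5.1.

**5.3. Elliptic systems and Sobolev spaces.** The first consequence concerns a symmetric system $\mathcal AU=F$ with

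$$\gamma_0A\le\mathcal A\le\gamma_1A,\qquad\gamma_0>0. \tag{5.1}$$

The operator $\mathcal A$ need not be a Kronecker sum. Condition (5.1) holds with mesh-independent constants for Galerkin discretizations of uniformly elliptic diffusion problems in tensor product spaces with $L^2$-orthonormal bases in each mode.

COROLLARY 5.2. *Assume* (5.1)*, and put $C=38\sqrt{(d-1)\gamma_1/\gamma_0}$. Let $r_\varepsilon\ge1$ be the least rank bound at which the solution $U$ has a TT approximation with error at most $\varepsilon$ in the $\mathcal A$-norm. Let $X$ be any TT tensor with $\|U-X\|_{\mathcal A}\le\varepsilon$. Run Algorithm* 1 *for $r=1,2,\dots$ until $\|X-Z\|_{\mathcal A}\le2C\varepsilon$. Then*

$$\|U-Z\|_{\mathcal A}\le(1+2C)\varepsilon,\qquad\operatorname{rank}_{\rm TT}Z\le R(r_\varepsilon).$$

*Proof.* The tensor $X$ is within $2\varepsilon$ of a tensor of TT rank at most $r_\varepsilon$. By (5.1) and Theorem 5.1, the test is passed at $r=r_\varepsilon$ at the latest. ∎

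Thus any iterate with a known error bound can be brought back to a rank that depends only on $d$ and on the approximability of the solution. The corollary makes no statement about the ranks that a solver produces between two truncations.

The second consequence uses that the bounds do not depend on the spectrum. For $u\in H^1(\Omega_1\times\dots\times\Omega_d)$, define the ranks of the unfoldings through the associated integral operators on $L^2$. Define $\delta_i(r)$ and $\delta_{\rm TT}(r)$ as before, now as infima in the $H^1$-norm.

COROLLARY 5.3. *Let $\Omega_1,\dots,\Omega_d$ be bounded Lipschitz domains. For every $u\in H^1(\Omega_1\times\dots\times\Omega_d)$ and every $r\ge1$,*

$$\max_i\delta_i(r)\le\delta_{\rm TT}(r),\qquad\delta_{\rm TT}\big(\lfloor2dr^2\log_2(4d)\rfloor\big)\le6\Big(\sum_{i=1}^{d-1}\delta_i(r)^2\Big)^{1/2}.$$

*The same holds in the energy norm of any symmetric positive definite Kronecker sum.*

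*Proof.* Only the second inequality needs proof. In finite dimensions, take as the $i$th profile the row space of a best rank-$r$ approximation of the $i$th unfolding, for all $c$. It has dimension at most $r$, at most $r$ critical values, and error at most $\delta_i(r)$. Theorem 4.3, (4.4), and $12\,\mathrm e<36$ give the claim.

For $u\in H^1$, expand in products of Neumann eigenfunctions. The $H^1$-norm then has the form of section 2.1, where $\lambda_i(x_i)$ is $1/d$ plus a Neumann eigenvalue of $\Omega_i$. Keeping the first $n$ eigenfunctions in each variable is an $H^1$-orthogonal projection that increases no rank. It therefore increases no $\delta_i(r)$. Apply the finite-dimensional result to the projection of $u$ and let $n\to\infty$. ∎

## 6. Limits of energy norm truncation.

Algorithm 1 departs from Euclidean truncation in two ways: it uses more information than singular values, and it enlarges the rank. Sections 6.1 and 6.2 give an obstruction behind each departure. Both occur already for $d=2$.

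**6.1. One-sided singular values do not control the error.** Let $\tau(r)^2$ be the sum of the squared best rank-$r$ errors in $\|\cdot\|_{10}$ and $\|\cdot\|_{01}$. This computable quantity is a lower bound for $\delta_1(r)^2$; compare [2, Theorem 2.6]. No converse holds uniformly in the operator, whatever fixed enlargement of the rank is allowed.

LEMMA 6.1. *For every $R\ge1$, the quotient $\delta_1(R)/\tau(1)$ is unbounded over all matrices and all positive definite Kronecker sums.*

*Proof.* For an integer $g\ge1$, let $n=2g(R+1)$ and $L=B=\operatorname{diag}(4^j)_{j=1}^n$. Write every matrix as $Y_{jk}=2^{-(j+k)/2}Y'_{jk}$. This scaling preserves ranks, and

$$\|Y\|_{10}^2=\sum_{j,k}2^{j-k}(Y'_{jk})^2,\qquad\|Y\|_{01}^2=\sum_{j,k}2^{k-j}(Y'_{jk})^2.$$

Let $X'_{jk}=1$ for $j<k$, and $X'_{jk}=0$ otherwise. Approximating $X'$ by zero in the first norm and by the all-ones matrix in the second gives $\tau(1)^2\le3n$.

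Consider the rows $g,3g,\dots,(2R+1)g$ and the columns $2g,4g,\dots,n$. There $X'$ is the upper triangular matrix of ones of order $R+1$. Its inverse has norm at most $2$, so its distance from rank $R$ is at least $\frac12$. All these entries have weight at least $2^g$ in the squared energy norm. Hence $\delta_1(R)^2\ge2^g/4$, and we let $g\to\infty$. ∎

**6.2. Hardness at the prescribed rank.** In the scaled coordinates of the last proof, the weight of an entry grows exponentially with its distance from the diagonal. Entries near the diagonal are almost free, so the problem resembles matrix completion, which is NP-hard for general patterns [15]. The Laplacian offers only logarithmically many frequency scales. We therefore construct a hard completion problem with just six unknown blocks. Complexity in this subsection refers to the Turing model.

THEOREM 6.2. *Let $A=D\otimes I+I\otimes D$ with $D=\operatorname{tridiag}(-1,2,-1)\in\mathbb R^{n\times n}$. There is a constant $\omega>0$ with the following property. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm computes, for every rational $n\times n$ matrix $X$ and every $r$, a matrix $Z$ of rank at most $r$ with $\|X-Z\|_E\le n^\omega\,\delta_1(r)$.*

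*Remark.* For $F=AX$, the functional $\frac12\langle AU,U\rangle-\langle F,U\rangle$ exceeds its unconstrained minimum by $\frac12\|U-X\|_E^2$. The theorem thus concerns the fixed-rank minimization that ALS attempts for the Poisson equation.

*Proof.* We reduce from one-in-three satisfiability without negations, which is NP-complete [6, problem LO4]. An instance is a matrix $G\in\{0,1\}^{p\times p}$ with three ones in each row. The question is whether $Gz=-\mathbf 1$ for some $z\in\{\pm1\}^p$. Repeating clauses and adding unused variables allows us to take $G$ square and $p$ large. All implied constants below are absolute.

*Step 1: a matrix equation.* Let $\Lambda=\operatorname{diag}(1,\dots,p)$. The unknown $\xi$ consists of five $p\times p$ matrices $F_1,F_2,H_1,H_2,H_3$ and a vector $h\in\mathbb R^p$. We write $\|\xi\|$ for the Euclidean norm of all their entries. Define

$$S(\xi)=\begin{bmatrix}F_1-H_1&F_1-H_2&F_1-H_3&F_1\mathbf 1-h\\ F_2-H_1&F_2H_2-I&F_2\Lambda-\Lambda H_3&0\\0&0&0&Gh+\mathbf 1\end{bmatrix}.$$

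If $z$ solves the instance, set all five matrices equal to $\operatorname{diag}(z)$ and put $h=z$. Then $S(\xi)=0$ and $\|\xi\|^2=6p$.

Conversely, suppose that

$$\|\xi\|=O(p^{3/2}),\qquad\eta:=\|S(\xi)\|_2=O(p^{-7/2}). \tag{6.1}$$

The five matrices then differ by $O(\eta)$ in the spectral norm. It follows that

$$\|F_1\Lambda-\Lambda F_1\|_2=O(p\eta),\qquad\|F_1^2-I\|_2=O(p^{3/2}\eta).$$

By the first estimate, the off-diagonal part of every row and every column of $F_1$ has norm $O(p\eta)$. By the second, the $j$th diagonal entry is then $z_j+o(1)$ for some $z_j\in\{\pm1\}$. Hence $h_j=z_j+o(1)$, uniformly in $j$. The integer vector $Gz+\mathbf 1$ therefore has entries $o(1)$ and must vanish. So (6.1) implies that the instance is solvable.

*Step 2: a completion problem.* Put $\mathbf F=\operatorname{diag}(F_1,F_2,0)\in\mathbb R^{3p\times3p}$ and $\mathbf H=\operatorname{diag}(H_1,H_2,H_3,h)\in\mathbb R^{4p\times(3p+1)}$. Then

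$$S(\xi)=C_0+\mathbf FC_1+C_2\mathbf H+\mathbf FC_3\mathbf H,$$

where $C_0=S(0)$,

$$C_1=\begin{bmatrix}I&I&I&\mathbf 1\\I&0&\Lambda&0\\0&0&0&0\end{bmatrix},\qquad C_2=\begin{bmatrix}-I&-I&-I&-I\\-I&0&-\Lambda&0\\0&0&0&G\end{bmatrix},$$

and $C_3\in\mathbb R^{3p\times4p}$ has $I$ in block $(2,2)$ and zeros elsewhere. Consider the $10p\times(10p+1)$ matrix

$$M(\xi)=\begin{bmatrix}I_{4p}&0&-\mathbf H\\-C_3&I_{3p}&-C_1\\C_2&\mathbf F&C_0\end{bmatrix}.$$

Each of the six unknown blocks occurs once, and they occupy disjoint sets of rows and disjoint sets of columns.

The leading block of order $r:=7p$ has an inverse of norm at most $2$, and its Schur complement is $S(\xi)$. Block elimination transforms $M(\xi)$ into $\operatorname{diag}(I_r,S(\xi))$ by invertible left and right factors of norm $O(p+\|\xi\|)$. In particular, $S(\xi)=0$ implies $\operatorname{rank}M(\xi)=r$. If instead $M(\xi)+\Delta$ has rank at most $r$, then comparing the $(r+1)$st singular values gives

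$$\min\{1,\|S(\xi)\|_2\}=O\big((p+\|\xi\|)^2\,\|\Delta\|_2\big). \tag{6.2}$$

*Step 3: embedding into the Laplacian.* Give the rows and the columns of the $k$th unknown block the level $k$, for $k=1,\dots,6$. Give all other rows level $0$ and all other columns level $7$. A row and a column then have equal levels exactly when they meet in an unknown block.

Put $K=p^{16}$, $q=10p+1$, and $n=2qK^7=O(p^{113})$. The $\nu$th eigenvalue of $D$ is $4\sin^2(\nu\pi/(2n+2))$, which lies between $4\nu^2/(n+1)^2$ and $\pi^2\nu^2/(n+1)^2$. If row $j$ of $M$ has level $\ell$, assign to it the frequency $\nu=qK^\ell+j$. Treat the columns in the same way. Different rows receive different frequencies, as do different columns. With $u=q^2/(n+1)^2$, an eigenvalue assigned at level $\ell$ lies in $[4uK^{2\ell},40uK^{2\ell}]$.

For a matrix $Y$ of the size of $M$, define an $n\times n$ matrix $\iota(Y)$ in the eigenbasis of $D$. An entry of $Y$ with row level $\ell$ and column level $\ell'$ is multiplied by $K^{-(\ell+\ell')/2}$ and placed at the assigned frequencies. All other entries are zero. The map $\iota$ preserves ranks, and the weight of this entry in $\|\iota(Y)\|_E^2$ lies in

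$$\big[4uK^{|\ell-\ell'|},\ 80uK^{|\ell-\ell'|}\big]. \tag{6.3}$$

Let $X=\iota(M(0))$ and $\delta_*=\sqrt{480up}$. If the instance is solvable, Steps 1 and 2 and (6.3) give $\delta_1(r)\le\delta_*$.

Conversely, suppose that $\delta_1(r)\le p\delta_*$. Restrict a best approximation to the assigned frequencies and undo the scaling. This gives a matrix $M(\xi)+\Delta$ of rank at most $r$, where $\Delta$ vanishes on the unknown blocks. By (6.3),

$$\|\xi\|^2+K\|\Delta\|_F^2\le120p^3.$$

Now (6.2) yields $\|S(\xi)\|_2=O(p^3\cdot p^{3/2-8})$. Thus (6.1) holds and the instance is solvable.

We can compute in polynomial time a rational matrix within energy distance $\delta_*$ of $X$. For this matrix, the best error is at most $2\delta_*$ if the instance is solvable, and it exceeds $(p-1)\delta_*$ otherwise. For $\omega=1/120$ we have $n^\omega=o(p)$. The error of the output of the supposed algorithm would therefore decide the instance. ∎

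## 7. Conclusion and outlook.

For symmetric positive definite Kronecker sums, the error estimate of Euclidean TT truncation carries over to the energy norm with an absolute constant, provided the rank may grow from $r$ to $O(dr^3\log d)$. Neither bound involves the mesh or the regularity of the tensor. Apart from the mode sizes, the discretization enters the cost only through $\log\kappa$. At the prescribed rank, a comparable result is impossible unless $\mathrm P=\mathrm{NP}$.

A wide gap remains between these two statements. Theorem 6.2 does not exclude an output rank of $O(r)$, and we do not know whether the factor $d$ in the mesh-independent rank bound is needed. We have not optimized the constants, analyzed rounding errors, or tested the method numerically. The counter also relies on the linear order of the TT format, so an extension to hierarchical formats would require further work.
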